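\documentclass[USenglish]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,url,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Build}{\textup{\textsc{Build}}}
\newcommand{\Cross}{\textup{\textsc{Cross}}}
\newcommand{\Mark}{\textup{\textsc{Mark}}}
\newcommand{\T}{\mathcal{T}}
\SetKwProg{Proc}{procedure}{}{}
\DontPrintSemicolon

\title{Cache-Oblivious Parallel Convex Hull from a Static Tree of Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Browne, Chowdhury, Tsai and Zhu. In the binary-forking model, the convex hull of $n$ planar points presorted by $x$-coordinate can be computed deterministically and cache-obliviously with $O(n)$ work, $O(\log n)$ span and $O(\lceil n/B\rceil)$ serial cache misses. Here $B$ is the block size, arithmetic has unit cost, and the cache has size $M=\Omega(B^2)$. Our algorithm writes one common tangent at each internal node of a fixed binary tree and never updates it. The work and cache bounds both follow from one geometric sum.
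\end{abstract}

\section{Introduction}

Once $n$ points in the plane are sorted, a linear-time scan finds their convex hull~\cite{Graham}. On a multicore machine one would like to keep the work and the cache cost of a scan while taking only logarithmic parallel time. Browne, Chowdhury, Tsai and Zhu~\cite[Theorem~2.5]{BCTZ} showed that these three goals can be met together. This paper gives a simpler algorithm and proof for their theorem.

We work in the \textbf{\textit{binary-forking model}}~\cite{BFGS}, and use only its fork and join operations. A thread may split into two branches and wait for both to finish. Threads share memory and may read the same word concurrently. A coordinate occupies one word, and arithmetic operations and comparisons have unit cost. The \textit{work} of a computation is its total number of operations, and its \textit{span} is the length of its longest chain of dependent operations.

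Memory traffic is measured in the \textbf{\textit{cache-oblivious model}}~\cite{FLPR}. A cache holds $M$ words in blocks of $B$ words, and the algorithm knows neither number. The \textit{serial cache complexity} is the number of misses when one processor runs the two branches of every fork in order. Our bounds hold for least-recently-used (LRU) replacement, and therefore for optimal replacement. As in~\cite{BCTZ}, the cache is \textit{tall}: $M=\Omega(B^2)$.

The starting point for this problem is the multiway divide-and-conquer of Atallah and Goodrich~\cite{AG} and Aggarwal et al.~\cite{ACGOY}. It merges many hulls at once by finding the common tangent of every pair and comparing slopes. A common tangent, or \textit{bridge}, can be found in logarithmic time by the search of Overmars and van Leeuwen~\cite{OvL}. Copying the surviving vertices at every level of the recursion takes superlinear work. Goodrich~\cite{Goodrich} and Chen~\cite{Chen} obtain linear work on a PRAM by keeping the hulls in trees that are restructured during merges. Raikova~\cite{Raikova} recently used lists of hull segments to avoid copying, with polylogarithmic depth bounds.

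Browne et al.\ make the number of subproblems a small power of $n$, so that a tall cache absorbs the cost of the tangent searches. We keep this idea. Most of their proof concerns the points that a merge eliminates. They record nested deletion intervals in an auxiliary array subject to five invariants, adapt the tangent search to step over these intervals, and amortize the cost of marking points. We need none of this, because our merges eliminate nothing.

The other ingredients we use also have precedents. Trees of bridges appear in Wagener's CRCW algorithm~\cite{Wagener}. G{\ae}de et al.~\cite{Gaede} search a tree that stores only bridges, and reduce the Overmars--van Leeuwen test to three cases. Our two-branch test is a dual form of that search, in the manner of Kirkpatrick and Snoeyink's prune-and-search on monotone functions~\cite{KS}. Max--min formulas for hull slopes are classical in isotonic regression~\cite{BBBB}, and one is stated for bridges in~\cite[Lemma~4.3]{ShenBao}. Cutting a tree at a fixed fraction of its height is the van Emde Boas recursion~\cite{Prokop}. Our contribution is to combine these so that the bridges on many levels of one static tree are computed independently of each other. Everything needed for the main theorem is proved below.

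\subparagraph*{[Our Contributions.]} Under the assumptions above, we prove the following.
\begin{itemize}
\item The hull of presorted points can be computed deterministically with $O(n)$ work, $O(\log n)$ span and $O(\lceil n/B\rceil)$ serial cache misses (Theorem~\ref{thm:main}). This is the main theorem of~\cite{BCTZ}. Collinear points and equal $x$-coordinates are allowed.
\item In the work-stealing model of Section~\ref{sec:steal}, an execution with $S$ steals incurs $O(\lceil n/B\rceil+S\sqrt M)$ misses, including those caused by false sharing (Theorem~\ref{thm:steal}).
\item As in~\cite{BCTZ}, sorting first with the algorithm of Cole and Ramachandran~\cite{CR} gives the hull of unsorted points within the bounds of that sort (Corollary~\ref{cor:unsorted}).
\end{itemize}

\section{A Simple $O(\log n)$ Span Algorithm for Presorted Points}

It suffices to compute the upper hull, since negating the $y$-coordinates gives the lower hull. Let the points be $p_i=(x_i,y_i)$ for $1\le i\le n$. Until the proof of Theorem~\ref{thm:main} we assume $x_1<\dots<x_n$.

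Associate with $p_i$ the line $\ell_i(t)=x_it+y_i$. A point is a vertex of the upper hull exactly when it is the unique maximizer of $tx+y$ for some real $t$. Thus
\begin{equation}\label{eq:vertex}
p_i\text{ is a vertex}\iff\text{for some $t$, }\ \ell_i(t)>\ell_j(t)\text{ for all }j\ne i.
\end{equation}

Algorithm~\ref{alg:hull} places these lines at the leaves of a balanced binary tree. At every internal node, \Build{} records the point where the upper envelopes of the two children cross. It recurses on the subtrees hanging below the top fifth of the levels, and then fills in all of those top levels at once. A single downward pass, \Mark, then identifies the vertices. The notation is defined in Section~\ref{sec:tree}.

\begin{algorithm}[t]
\small
\caption{Upper hull of presorted points}\label{alg:hull}
\KwData{Points $p_1,\dots,p_n$ in order of $x$-coordinate}
\KwResult{The vertices of the upper hull, from left to right, in consecutive cells}
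Of each group of points with equal $x$-coordinate, keep one highest point\;\label{ln:ties}
\Build(root)\;
\Mark(root, $-\infty$, $+\infty$)\;
Pack the marked points into the output array\;\label{ln:pack}
\BlankLine
\Proc{\Build$(v)$}{
  \lIf{$v$ is a leaf}{\Return}
  $d\gets\lceil h(v)/5\rceil$; the \emph{pieces} are the $2^d$ nodes at depth $d$ below $v$\;
  \textbf{parallel for each} piece $a$ \textbf{do} \Build$(a)$\;\label{ln:rec}
  \textbf{parallel for each} node $w$ at depth $0,\dots,d-1$ below $v$ \textbf{do}
  $\displaystyle z_w\gets\max_{\text{pieces }a\subseteq w^-}\ \min_{\text{pieces }b\subseteq w^+}\Cross(a,b)$\;\label{ln:top}
}
\BlankLine
\Proc{\Mark$(v,\alpha,\beta)$}{
  \lIf{$v$ is a leaf $\{i\}$}{record $p_i$ as marked if $\alpha<\beta$, and as unmarked otherwise}
  \lElse{\textbf{in parallel} \Mark$(v^-,\alpha,\min(\beta,t_v))$ and \Mark$(v^+,\max(\alpha,t_v),\beta)$}
}
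\end{algorithm}

\subsection{The Tree and Its Invariant}\label{sec:tree}

The nodes of the tree $\T$ are intervals of indices, each represented by its two endpoints. The root is $\{1,\dots,n\}$ and the leaves are the singletons. An internal node $v$ has a left child $v^-$, consisting of its first $\lceil|v|/2\rceil$ indices, and a right child $v^+$, consisting of the rest. A node at depth $j$ below $v$ has size $\lfloor|v|/2^j\rfloor$ or $\lceil|v|/2^j\rceil$. The height of $v$ is $h(v)=\lceil\log_2|v|\rceil$, and every leaf is at depth at least $h(v)-1$ below $v$. In particular, the $2^d$ pieces in \Build{} exist and partition $v$.

The \textit{envelope} of a node $v$ is $F_v(t)=\max_{i\in v}\ell_i(t)$. Write $a<b$ if node $a$ lies entirely to the left of node $b$. For such a pair, choose $\xi$ strictly between $x_{\max a}$ and $x_{\min b}$, and put
\[
f(t)=F_a(t)-\xi t,\qquad g(t)=F_b(t)-\xi t .
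\]
Then $f$ is a maximum of finitely many lines of negative slope, so it decreases strictly and continuously from $+\infty$ to $-\infty$. Likewise $g$ increases strictly from $-\infty$ to $+\infty$. The two envelopes therefore agree at exactly one value $\tau(a,b)$, and
\begin{equation}\label{eq:sign}
F_a(t)-F_b(t)\ \text{ has the same sign as }\ \tau(a,b)-t .
\end{equation}
We call $z(a,b)=\bigl(\tau(a,b),F_a(\tau(a,b))\bigr)$ the \textit{crossing} of $a$ and $b$. It is dual to the upper common tangent of the two point sets.

The \textit{bridge} of an internal node $v$ is $z_v=z(v^-,v^+)$, which we write as $(t_v,F_v(t_v))$. By~\eqref{eq:sign},
\begin{equation}\label{eq:child}
F_v(t)=F_{v^-}(t)\ \text{ for }t\le t_v,\qquad F_v(t)=F_{v^+}(t)\ \text{ for }t\ge t_v .
\end{equation}
We store $z_v$ in cell $\max v^-$ of an array. This is the in-order layout, so the bridges in the subtree of $v$ fill the consecutive cells $\min v,\dots,\max v-1$. A node is \textit{ready} if all bridges in its subtree have been stored. There is one invariant: \emph{when $\Build(v)$ returns, $v$ is ready.}

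\begin{algorithm}[t]
\small
\caption{$\Cross(a,b)$}\label{alg:cross}
\KwData{Ready nodes $a<b$}
\KwResult{The crossing $z(a,b)$}
$\xi\gets(x_{\max a}+x_{\min b})/2$\;
\While{$a$ or $b$ is internal}{
  $r\gets t_a$ if $a$ is internal, and $r\gets t_b$ otherwise\;
  $s\gets t_b$ if $b$ is internal, and $s\gets t_a$ otherwise\;
  \eIf{$F_a(r)-\xi r\ \ge\ F_b(s)-\xi s$}
   {choose an internal $u\in\{a,b\}$ with $t_u=\min(r,s)$ and replace it by $u^+$\;}
   {choose an internal $u\in\{a,b\}$ with $t_u=\max(r,s)$ and replace it by $u^-$\;}
}
\Return the intersection point of the lines at the leaves $a$ and $b$\;
\end{algorithm}

\begin{lemma}\label{lem:cross}
For ready nodes $a<b$, Algorithm~\ref{alg:cross} returns $z(a,b)$ in $O(1+h(a)+h(b))$ serial time.
\end{lemma}

\begin{proof}
The value $F_a(r)$ is stored in $z_a$ if $a$ is internal, and is the value of a single line otherwise. The same holds for $F_b(s)$. So an iteration takes constant time, and it decreases $h(a)+h(b)$.

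It remains to show that an iteration preserves $z(a,b)$. Since $a$ and $b$ only shrink, $\xi$ still separates them. Define $f$, $g$ and $\tau=\tau(a,b)$ as above for the current pair. By monotonicity,
\begin{align*}
\tau<\min(r,s)&\implies f(r)<f(\tau)=g(\tau)<g(s),\\
\tau>\max(r,s)&\implies f(r)>f(\tau)=g(\tau)>g(s).
\end{align*}
Hence $\tau\ge t_u$ in the first branch and $\tau\le t_u$ in the second. In both cases~\eqref{eq:child} shows that replacing $u$ does not change its envelope's value at $\tau$. The new envelopes thus meet at the same point, which by uniqueness is their crossing.
\end{proof}

\subsection{Establishing the Invariant and Finding the Vertices}

The next lemma gives the bridge of a node without using the bridges of its children. In the lemma and in line~\ref{ln:top}, crossings are compared by their first coordinate, with ties broken arbitrarily.

\begin{lemma}\label{lem:maxmin}
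Let $w$ be an internal node, and let $\mathcal L$ and $\mathcal R$ be partitions of $w^-$ and $w^+$ into nodes. Then
\[
z_w=\max_{a\in\mathcal L}\ \min_{b\in\mathcal R}\ z(a,b).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:sign}, for every real $t$,
\[
t\le t_w\iff\max_{a\in\mathcal L}F_a(t)\ge\max_{b\in\mathcal R}F_b(t)
\iff\exists a\,\forall b:\ t\le\tau(a,b)
\iff t\le\max_{a\in\mathcal L}\min_{b\in\mathcal R}\tau(a,b).
\]
So the first coordinates agree. If $z(a,b)$ is the selected crossing, then $t_w=\tau(a,b)\le\tau(a,b')$ for all $b'\in\mathcal R$. By~\eqref{eq:sign} again, $F_a(t_w)\ge F_{w^+}(t_w)=F_w(t_w)$. Since $F_a\le F_w$, the second coordinates agree too.
\end{proof}

The invariant follows by induction. After line~\ref{ln:rec} all pieces are ready, and by Lemmas~\ref{lem:cross} and~\ref{lem:maxmin}, line~\ref{ln:top} stores the remaining bridges. That line reads only inside the pieces and writes distinct cells outside them, so it has no races.

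\begin{lemma}\label{lem:mark}
If the root is ready, $\Mark(\mathrm{root},-\infty,+\infty)$ marks exactly the vertices of the upper hull.
\end{lemma}

\begin{proof}
Say that $i\in v$ \textit{wins in $v$ at $t$} if $\ell_i(t)>\ell_j(t)$ for every other $j\in v$. By~\eqref{eq:sign}, an index $i\in v^-$ wins in $v$ exactly when it wins in $v^-$ and $t<t_v$. An index $i\in v^+$ wins in $v$ exactly when it wins in $v^+$ and $t>t_v$. So the values of $t$ at which $i$ wins in the root form the intersection of these half-lines over the ancestors of $i$. This is the open interval $(\alpha,\beta)$ that \Mark{} passes to the leaf. Now apply~\eqref{eq:vertex}.
\end{proof}

\subsection{Bounding the Work, Span, and Cache Misses}

One lemma bounds the work and cache misses of every step. The \textit{own operations} of a call are those outside its recursive calls, including the operations that start and finish those calls.

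\begin{lemma}\label{lem:cost}
Consider a recursive procedure, started at the root of $\T$, in which a call on a node $v$
\begin{enumerate}
\item[(i)] recurses only on pairwise disjoint proper descendants of $v$;
\item[(ii)] has $O(\sqrt{|v|})$ own operations; and
\item[(iii)] when run serially with its recursive calls, accesses only $O(1)$ contiguous ranges of $O(|v|)$ words.
\end{enumerate}
The procedure performs $O(n)$ work and, if $M=\Omega(B^2)$, incurs $O(\lceil n/B\rceil)$ serial cache misses.
\end{lemma}

\begin{proof}
Let $K\ge1$ be an integer. If a node at depth $j$ has size greater than $K$, then $n/2^j>K$, and each of the at most $2^j$ nodes at that depth has size at most $2n/2^j$. By (i), no node receives two calls. By (ii), the own operations of all calls on nodes of size greater than $K$ therefore number at most a constant times
\begin{equation}\label{eq:sum}
\sum_{j\ge0:\ 2^j<n/K}2^j\sqrt{2n/2^j}\;=\;O\bigl(n/\sqrt K\bigr).
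\end{equation}
Taking $K=1$ and adding $O(1)$ per leaf gives the work bound.

By (iii), a call on $v$ touches at most $c(1+|v|/B)$ blocks, for some constant $c$. If $M<2cB$, then tallness gives $B=O(1)$ and the work bound suffices. Otherwise take $K=\lfloor M/(2c)\rfloor$, and say that a call is \textit{small} if $|v|\le K$ and \textit{large} otherwise. A small call touches at most $M/B$ blocks, so it loads each at most once and incurs $O(1+|v|/B)$ misses. This finishes the proof if the root call is small.

If it is large, charge a miss to every own operation of every large call. By~\eqref{eq:sum} and tallness, these number $O(n/\sqrt K)=O(n/B)$. What remains are the small calls made directly by large calls. Each is started by one of the charged operations, and their nodes are disjoint. So they incur $\sum O(1+|v|/B)=O(n/B)$ misses.
\end{proof}

\begin{theorem}\label{thm:main}
Given $n\ge2$ points sorted by $x$-coordinate, Algorithm~\ref{alg:hull} computes their upper hull with $O(n)$ work and $O(\log n)$ span. If $M=\Omega(B^2)$, it incurs $O(\lceil n/B\rceil)$ serial cache misses. The same bounds hold for computing the whole convex hull.
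\end{theorem}

\begin{proof}
Correctness follows from the invariant and Lemma~\ref{lem:mark}. We first bound the cost of \Build. Each of its loops, maxima and minima is carried out by forking along the edges of $\T$, down to the pieces at most, and combining the results at the joins. No table of crossings is stored.

Let $v$ have height $h$. Its pieces have height at most $h-\lceil h/5\rceil\le4h/5$. Line~\ref{ln:top} nests three forkings of depth at most $d$ around a call to \Cross, so it has span $O(h)$. The span of \Build{} on nodes of height at most $h$ therefore satisfies
\[
T_\infty(h)\le T_\infty(\lfloor4h/5\rfloor)+O(h),
\]
which gives $T_\infty(h)=O(h)$ for $h\ge1$.

There are $2^d=O(|v|^{1/5})$ pieces. Each pair of them is passed to \Cross{} once, at its lowest common ancestor. So $\Build(v)$ has $O(|v|^{2/5}\log|v|)=O(\sqrt{|v|})$ own operations. Together with its recursive calls, it accesses only the points of $v$, the bridges in the subtree of $v$, and $O(1+h)$ words of stack. Each of these is a contiguous range, so Lemma~\ref{lem:cost} applies.

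All other steps consist of \textit{sweeps}: recursions that fork on both children of each internal node and do constant work per node. \Mark{} is one sweep. A prefix computation takes two, in the usual way~\cite{LF}. The first stores, in in-order layout, the total of the leaves below each node. The second hands each node the total of the leaves to its left.

For line~\ref{ln:pack}, take prefix sums of the marks and let each marked leaf write its point at its rank. The leaves below $v$ then write to at most $|v|$ consecutive cells. For line~\ref{ln:ties}, take prefix maxima of the pairs $(x_i,y_i)$ in lexicographic order. At the last index of each group of equal $x$-coordinates, the prefix maximum is a highest point of that group. Packing these points leaves the upper hull unchanged and makes the $x$-coordinates distinct.

Every one of these sweeps has span $O(\log n)$ and satisfies Lemma~\ref{lem:cost}. For the whole hull, also run the algorithm with $y$ negated. One more sweep appends the lower hull in reverse order, omitting shared endpoints.
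\end{proof}

\noindent\textit{Remark.} For any fixed $\varepsilon>0$, the weaker assumption $M=\Omega(B^{1+\varepsilon})$ suffices if the constant $1/5$ in \Build{} is replaced by $\gamma/3$, where $\gamma=\varepsilon/(1+\varepsilon)$. A call then has $O(|v|^\gamma)$ own operations, and~\eqref{eq:sum} becomes $O(n/K^{1-\gamma})$. This is $O(n/B)$ for $K=\Theta(M)$. The span recurrence is still geometric.

\subsection{Cache Misses under Work-Stealing}\label{sec:steal}

The main theorem is now proved. The same accounting also recovers the bound $O(n/B+S\cdot M/B)$ of~\cite[Theorem~2.6]{BCTZ} for an execution with $S$ steals.

We use the following model, after~\cite{CR}. Each processor has a private LRU cache. A write removes its block from all other caches, and reloading the block counts as a miss; this accounts for false sharing. The branches of a fork overlap in time only if one is stolen, and a call with no stolen fork inside it runs without interruption on one processor. A stolen branch runs on a new stack and writes $O(1)$ words to its parent's stack. Different arrays and stacks share no block. The scheduler's own accesses are not counted.

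\begin{theorem}\label{thm:steal}
In this model, with $M=\Omega(B^2)$, an execution of Algorithm~\ref{alg:hull} with $S$ steals incurs $O(\lceil n/B\rceil+S\sqrt M)\subseteq O(\lceil n/B\rceil+S\cdot M/B)$ cache misses.
\end{theorem}

\begin{proof}
Consider one pass, either \Build{} or a sweep. As in Lemma~\ref{lem:cost}, we may assume $M\ge2cB$, and we use the same $K$. A call is \textit{costly} if it is large or contains a stolen fork. The small calls containing a given stolen fork lie on one path of $\T$, so their sizes decrease geometrically and they have $O(\sqrt K)$ own operations in total. Costly calls thus have $O(n/B+S\sqrt M)$ own operations, and we charge a miss to each.

The rest of the pass consists of the maximal calls that are not costly, which we call \textit{cheap}. By the argument of Lemma~\ref{lem:cost}, they incur $O(\lceil n/B\rceil+S\sqrt M)$ misses, plus the reloads caused by concurrent writes. Since $B=O(\sqrt M)$, it suffices to bound these reloads by $O(SB)$.

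Each steal causes $O(1)$ writes to another task's stack, and each such write affects at most one cheap call. Any other harmful write goes to the one array that the pass modifies. That write and the cheap call lie in opposite branches of a stolen fork. A fork enclosing a cheap call splits some node $u$ into $u^-$ and $u^+$, and the cells of this array used by the first branch precede those used by the second. So at most one block per steal is affected.

Fix such a block. A sweep accesses each of its words at most once. In \Build, the cheap calls on internal nodes whose bridges all lie in the block have total size $O(B)$, and hence perform $O(B)$ work. At most two other cheap calls use the block. Each of them loses it at most $B$ times, because every word is written once. The block therefore causes $O(B)$ reloads.
\end{proof}

\section{An $O(\log n\log\log n)$ Span Algorithm for Unsorted Points}

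Cole and Ramachandran~\cite[Theorem~1.1]{CR} give a deterministic cache-oblivious fork-join algorithm that sorts $n$ keys with $O(n\log n)$ work and $O(\log n\log\log n)$ span. If $M=\Omega(B^2)$, it incurs $O(\lceil n/B\rceil(1+\log_Mn))$ serial cache misses. Browne et al.\ point out that this sort can be composed with a presorted hull algorithm. They also obtain the resulting bounds by modifying the sort itself, which we do not need to do.

\begin{corollary}\label{cor:unsorted}
The convex hull of $n\ge4$ unsorted points in the plane can be computed deterministically and cache-obliviously with $O(n\log n)$ work and $O(\log n\log\log n)$ span. If $M=\Omega(B^2)$, the computation incurs $O(\lceil n/B\rceil(1+\log_Mn))$ serial cache misses.
\end{corollary}

\begin{proof}
Sort the points by $x$-coordinate, breaking ties by index, and apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

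The bounds of Browne et al.\ for presorted points can be reached without maintaining any intermediate hull. The bridges of a fixed binary tree are enough to compare two subtrees, and the max--min formula computes a constant fraction of the tree's levels in one parallel step. Our cache analysis still needs $M=\Omega(B^{1+\varepsilon})$ for some fixed $\varepsilon>0$. We leave open whether an equally simple algorithm works when the cache holds only a constant number of blocks.

\end{document}
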